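# Downside Constraints and the Limits of the Malliavin Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far one can extend the chain rule with which Lakner and Nygren computed optimal portfolios under downside constraints. The optimal insured wealth is a function of the state price density, typically with a corner at the floor and a singularity at zero, and their rule provides one integrable Malliavin derivative. We determine exactly which locally Lipschitz functions $\phi$ on $(0,\infty)$ obey the corresponding rule of second order. This rule concerns all positive $F\in\mathbb D_{2,1}$ with the natural integrability, and it allows the second derivative of $\phi(F)$ to be a measure. It holds if and only if $\phi''$ is a measure and $|\phi''|([z/2,\infty))\le C(1+|\phi'(z)|)$ for almost every $z$. For every other such function we construct a counterexample. In particular, polynomial growth at zero is necessary but not sufficient. The positive half rests on a dimension-free lower bound for the $\mathbb D_{2,1}$ norm of a Wiener functional in terms of its level sets.

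KEY WORDS: portfolio insurance, downside constraint, Malliavin calculus, chain rule, bounded Hessian, Ornstein's non-inequality

## 1 Introduction

We are concerned with the smoothness of the optimal terminal wealth of an investor who must finish with at least $K$. In a complete Brownian market this wealth is $I(F)$, where $F$ is a multiple of the state price density and $I$ is the inverse marginal utility cut off at $K$. For the usual utilities $I$ has a corner and is unbounded near zero. In order to apply the Clark-Ocone formula, Lakner & Nygren (2006, Proposition 5.2) extended a lemma of Ocone & Karatzas (1991) to piecewise continuously differentiable functions $\phi$. In essence, their result says that $\phi(F)\in\mathbb D_{1,1}$ whenever $F\in\mathbb D_{1,1}$ and both $\phi(F)$ and $\phi'(F)DF$ are integrable.

The first derivative gives the portfolio, and the second controls its response to errors in the observed prices. Because of the corner, the most one can hope for is that the second derivative is a finite measure. We ask whether this follows when $F\in\mathbb D_{2,1}$ and $\phi'(F)D^2F$ is integrable as well. Formally,
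$$D^2\phi(F)=\phi'(F)D^2F+\phi''(F)\,DF\otimes DF. \tag{1.1}$$
Nothing is assumed about the last term, which is quadratic in $DF$ and contains a Dirac mass at a corner.

Theorem 4.1 answers the question for all locally Lipschitz $\phi$ on $(0,\infty)$. The insured logarithmic and power utilities obey the second-order rule. The polynomial growth condition (5.23) of Lakner & Nygren, which their first-order rule does not need, becomes necessary at second order. It is not sufficient, even for convex $I$. Our main tool is Theorem 3.1, whose simplest form is the lower bound
$$E\big[\|DF\|+\|D^2F\|\big]\ \ge\ c_0\,\operatorname*{ess\,sup}_{c}\,E\big[\delta_c(F)\|DF\|^2\big],\qquad F\in\mathbb D_{2,1}. \tag{1.2}$$
Here $c_0>0$ is an absolute constant and $\|D^2F\|$ is the Hilbert-Schmidt norm.

The closest earlier results concern Lebesgue measure on $\mathbb R^n$. Bourdaud (1991) found the functions that act on $W^{2,1}(\mathbb R^n)$. Savaré (1996) and Savaré & Tomarelli (1998) treated truncation and composition of functions with bounded Hessian. By Dahlberg (1979), only linear functions act on $W^{k,p}(\mathbb R^n)$ when $1+1/p<k<n/p$, so $(k,p)=(2,1)$ is the borderline case. On Wiener space, Pratelli & Trevisan (2012) obtained first-order chain rules and a Clark-Ocone formula for functionals of bounded variation.

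The classical way to estimate the last term of (1.1) is integration by parts. It bounds the right-hand side of (1.2) by a multiple of $E|LF|$, where $L$ is the Ornstein-Uhlenbeck operator. By Meyer's inequalities this suffices in $\mathbb D_{2,p}$ for $p>1$. For $p=1$ it gives a constant that grows with the number of Gaussian variables involved. Indeed, an inequality $\int|\Delta f|\le C\int|\nabla^2f|$ on $C_c^\infty(\mathbb R^n)$ forces $C\ge\sqrt n$, by the non-inequality of Ornstein (1962) in the form given by Kirchheim & Kristensen (2016). We know of no earlier dimension-free estimate for $p=1$.

To obtain one, we restrict $F$ to a random two-dimensional sphere, in a variant of the Gaussian rotation method of Pisier (1986). The trace-free part of the Hessian of the restriction is controlled independently of the dimension. A geometric argument in the plane then shows that the trace is not needed.

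Section 2 describes the market and fixes notation. Section 3 derives the lower bound from a planar inequality, and Section 4 contains the counterexamples and the characterization. Section 5 returns to the insured investor, and Section 6 concludes. The planar inequality is proved in the Appendix.

## 2 The economy

We work under the risk-neutral measure $P$, with expectation $E$. Let $W$ be a $d$-dimensional $P$-Brownian motion on $[0,T]$, generating the augmented filtration $\mathcal F(t)$. The interest rate $r\ge0$ and the invertible volatility matrix $\sigma$ are constant, and the stock prices satisfy
$$dS_i(t)=S_i(t)\Big[r\,dt+\sum_{j=1}^d\sigma_{ij}\,dW^j(t)\Big].$$
A *market* is specified by the investor's probability $P_0$, equivalent to $P$. This amounts to choosing adapted rates of return. We put $Z=dP/dP_0$ and $\zeta=e^{-rT}Z$. Lakner & Nygren take $Z=\exp\{-\theta^*W(T)+\frac12\|\theta\|^2T\}$ with a constant vector $\theta$.

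Fix $K>0$ and a strictly increasing, strictly concave, continuously differentiable utility $U$ on $[K,\infty)$ with $U'(\infty)=0$. Define
$$I(z)=\min\{x\ge K:\ U'(x)\le z\},\qquad z>0.$$
Let $\lambda>0$ and $\hat X=I(\lambda\zeta)$. If $\hat X$ is $P$-integrable and $U(\hat X)$ is $P_0$-integrable, then $\hat X$ is the optimal terminal wealth under the constraint $X(T)\ge K$, for the initial capital $e^{-rT}E\hat X$. This is because $I(z)$ maximizes $U(x)-zx$ over $x\ge K$; see Grossman & Vila (1989). If $\hat X\in\mathbb D_{1,1}$, the Clark-Ocone formula of Karatzas, Ocone & Li (1991) gives the optimal portfolio
$$\hat\pi(t)=e^{-r(T-t)}(\sigma^*)^{-1}E[D_t\hat X\mid\mathcal F(t)]. \tag{2.1}$$

Let $(h_i)$ be an orthonormal basis of $H=L^2([0,T];\mathbb R^d)$. Let $\mathcal S$ consist of the variables $f(W(h_1),\dots,W(h_n))$, where $f$ is smooth and bounded together with all its derivatives. The spaces $\mathbb D_{1,1}$ and $\mathbb D_{2,1}$ are the closures of $\mathcal S$ under $E[|F|+\|DF\|]$ and $E[|F|+N(F)]$, respectively, where
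$$N(F)=\|DF\|_H+\|D^2F\|_{H\otimes H}.$$
Besides the chain rule for $C^1$ maps with bounded derivative, we use the following standard facts; see Nualart (1995) and Bogachev (1998, Chapter 5).

**(F1)** If $F\in\mathbb D_{1,1}$ and $B$ is a Borel set of Lebesgue measure zero, then $DF=0$ a.s. on $\{F\in B\}$. Applying this also to the coordinates of $DF$, we get $N(F)=0$ a.s. on $\{F\in B\}$ when $F\in\mathbb D_{2,1}$.

**(F2)** If $F\in\mathbb D_{1,1}$ and $DF\in\mathbb D_{1,1}(H)$, then $F\in\mathbb D_{2,1}$. Every nonnegative element of $\mathbb D_{2,1}$ is a limit of strictly positive elements of $\mathcal S$. Both statements follow by conditioning on finitely many $W(h_i)$, smoothing with the Ornstein-Uhlenbeck semigroup, cutting off and adding a small constant.

**(F3)** The Poincaré inequality $E|F-EF|\le C\,E\|DF\|$ holds on $\mathbb D_{1,1}$.

**Definition 2.1.** A variable $G\in\mathbb D_{1,1}$ has *bounded Hessian*, written $G\in\mathbb{BH}$, if it is the limit in $\mathbb D_{1,1}$ of variables $G_k\in\mathbb D_{2,1}$ with $\sup_kE\|D^2G_k\|<\infty$. We denote by $[G]$ the infimum of $\liminf_kE\|D^2G_k\|$ over all such sequences.

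This is the sense in which we say that $D^2G$ is a finite measure.

## 3 A lower bound in terms of level sets

For a smooth function $g$ on $\mathbb R^2$, let $\nabla_0^2g=\nabla^2g-\frac12(\Delta g)\,\mathrm{Id}$ be its trace-free Hessian. Matrices carry the Hilbert-Schmidt norm. We write $B_R$ for the open disc of radius $R$ about the origin, and $\mathcal H^1$ for length.

**Proposition 3.1.** *There are absolute constants $C$ and $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $A\ge\varepsilon^{-3}$. Let $g:\mathbb R^2\to(0,\infty)$ and $v:\mathbb R^2\to\mathbb R^n$ be smooth, and suppose that $\nabla g\ne0$ on $\Gamma=\{g=1\}$. Put*
$$m=|\nabla_0^2g|+|\nabla g|+|\nabla v|+|\nabla g|^2\,1_{\{|\nabla g|\ge\varepsilon^2A^{1/3}|v|\}}.$$
*Then*
$$\int_{\Gamma\cap B_1}|\nabla g|\,d\mathcal H^1\le C\varepsilon\int_{\Gamma\cap B_2}(|\nabla g|+|v|)\,d\mathcal H^1+\frac C\varepsilon\int_{B_2\cap\{g<A\}}m\,dz. \tag{3.1}$$

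*Proof.* The proof is given in the Appendix. □

**Theorem 3.1.** *Let $F\in\mathbb D_{2,1}$. The measure $B\mapsto E[1_B(F)\|DF\|^2]$ on $\mathbb R$ has a density $\Phi_F$, and*
$$\Phi_F(c)\le C\,E[N(F)]\quad\text{for a.e. }c, \tag{3.2}$$
*with an absolute constant $C$. If $F\ge0$, then for every $\beta>0$*
$$\Phi_F(c)\le C_\beta\,E\big[(1+F/c)^{-\beta}N(F)\big]\quad\text{for a.e. }c>0, \tag{3.3}$$
*where $C_\beta$ depends only on $\beta$.*

*Proof.* Assume first that $F=f(W(h_1),\dots,W(h_n))\in\mathcal S$ and $f>0$. Integration by parts gives $\Phi_F(c)=-E[1_{\{F>c\}}LF]$. From this formula we retain only that $\Phi_F$ exists and is bounded.

Let $\nu:\mathbb R^2\to S^2$ be the inverse stereographic projection, and let $\varrho(z)=2/(1+|z|^2)$. The vectors $\nu$, $\partial_1\nu/\varrho$, $\partial_2\nu/\varrho$ are orthonormal. Since $\nu\cdot\partial_{ij}\nu=-\varrho^2\delta_{ij}$, both $\partial_{12}\nu$ and $\partial_{11}\nu-\partial_{22}\nu$ are orthogonal to $\nu$. Take independent standard normal vectors $X_1,X_2,X_3$ in $\mathbb R^n$ and set
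$$Y(z)=\sum_{i=1}^3\nu_i(z)X_i,\qquad g=f(Y),\qquad v=(\nabla f)(Y).$$

Fix $z\in B_2$. Then $Y$, $G_1=\partial_1Y/\varrho$ and $G_2=\partial_2Y/\varrho$ are independent standard normal vectors. Moreover, $\partial_{12}Y$ and $\partial_{11}Y-\partial_{22}Y$ are linear combinations of $G_1,G_2$ with bounded deterministic coefficients. With $\mathsf H=(\nabla^2f)(Y)$ we have $\partial_ig=\varrho\,v\cdot G_i$, $\partial_iv=\varrho\,\mathsf HG_i$, and
$$\partial_{12}g=\varrho^2\,G_1\cdot\mathsf HG_2+v\cdot\partial_{12}Y,$$
$$(\partial_{11}-\partial_{22})g=\varrho^2(G_1+G_2)\cdot\mathsf H(G_1-G_2)+v\cdot(\partial_{11}-\partial_{22})Y.$$
The vectors $G_1+G_2$ and $G_1-G_2$ are independent. Computing conditional second moments, we obtain
$$E\big[\,|\nabla_0^2g|+|\nabla g|+|\nabla v|\ \big|\ Y\big]\le C(|v|+|\mathsf H|), \tag{3.4}$$
with $C$ independent of $n$.

Given $Y$, the vector $\nabla g$ is distributed as $\varrho|v|\mathcal N$, where $\mathcal N$ is standard normal in $\mathbb R^2$. The coarea formula therefore yields, for $R=1,2$ and a.e. $c$,
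$$E\int_{\{g=c\}\cap B_R}|\nabla g|\,d\mathcal H^1=2\Phi_F(c)\int_{B_R}\varrho^2,\qquad
E\int_{\{g=c\}\cap B_R}|v|\,d\mathcal H^1=E|\mathcal N|\,\Phi_F(c)\int_{B_R}\varrho. \tag{3.5}$$

By the theorems of Sard and Fubini, almost every $c>0$ is almost surely a regular value of $g$. Apply Proposition 3.1 to $g/c$ and $v/c$, multiply by $c$ and take expectations. By (3.5), we can fix an absolute $\varepsilon$ for which the first term on the right is at most half of the left-hand side. Using (3.4), we find for a.e. $c>0$
$$\Phi_F(c)\le C\,E[1_{\{F<Ac\}}N(F)]+\frac{C\eta(A)}c\int_0^{Ac}\Phi_F,$$
where $\eta(A)=E[|\mathcal N|^2;\,|\mathcal N|\ge\varepsilon^2A^{1/3}/2]$.

This Gaussian tail decays faster than every power of $A$. We may thus choose $A=A(\beta)\ge\varepsilon^{-3}$ with $CA\eta(A)\le A^{-\beta}$. The bounded function $M(c)=\operatorname{ess\,sup}_{(0,c)}\Phi_F$ then satisfies
$$M(c)\le C\,E[1_{\{F<Ac\}}N(F)]+A^{-\beta}M(Ac).$$
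Iteration gives
$$M(c)\le C\sum_{j\ge0}A^{-\beta j}E[1_{\{F<A^{j+1}c\}}N(F)]\le C_\beta E[(1+F/c)^{-\beta}N(F)].$$
Since $\Phi_F(c)\le M(2c)$ a.e., this proves (3.3) for positive $F\in\mathcal S$. Adding a constant to $F$, we get (3.2) for every $F\in\mathcal S$.

For general $F$, take $F_k\in\mathcal S$ converging to $F$ in $\mathbb D_{2,1}$, and positive if $F\ge0$. For continuous, compactly supported $\psi\ge0$, Fatou's lemma along a subsequence gives
$$E[\psi(F)\|DF\|^2]\le\liminf_k\int\psi\,\Phi_{F_k}.$$
The right-hand sides of (3.2) and (3.3) converge boundedly. Hence the density exists and both bounds pass to the limit. □

## 4 The second-order chain rule

In this section $\phi:(0,\infty)\to\mathbb R$ is locally Lipschitz. This covers the class $PC^1(0,\infty)$ of Lakner & Nygren. We take a locally bounded Borel version of $\phi'$ and put
$$w=1+|\phi'|.$$
By (F1), the choice of version does not matter below.

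**Definition 4.1.** The function $\phi$ *obeys the second-order rule* if $\phi(F)\in\mathbb{BH}$ for every $F\in\mathbb D_{2,1}$ such that $F>0$ a.s. and
$$E\big[\,|\phi(F)|+|\phi'(F)|N(F)\big]<\infty. \tag{4.1}$$

The next proposition contains the construction of the counterexamples.

**Proposition 4.1.** *Let $\Psi\ge0$ be continuous on $(0,\infty)$. Suppose that $\phi(F)\in\mathbb{BH}$ for every positive $F\in\mathbb D_{2,1}$ satisfying (4.1) and $E\Psi(F)<\infty$. Then $\phi''$ is a Radon measure. Moreover, taking $\phi'$ right-continuous, there is a constant $M$ such that*
$$\int_{(z_1,z_2)}e^{bc}\,|\phi''|(dc)\le M\big(w(z_1)e^{bz_1}+w(z_2)e^{bz_2}\big) \tag{4.2}$$
*for all $b\in\mathbb R$ and all continuity points $z_1<z_2$ of $\phi'$.*

*Proof.* There are two steps. In the first we show that, for some $M$,
$$|\nabla^2(\phi\circ f)|(\mathbb R^n)\le M\int_{\mathbb R^n}w(f)|\nabla^2f|\,dx \tag{4.3}$$
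for all $n\ge3$ and all smooth positive $f$ that are constant outside a compact set. The left-hand side is the total variation of the distributional Hessian, possibly infinite.

Suppose not. For each $j\ge1$ choose a dimension $n=n_j\ge3$ and a function $f_j$ that violates (4.3) with $M=8^j$. Let $z_j$ be its value near infinity. Put $a_j=\int w(f_j)|\nabla^2f_j|$, which is positive because $f_j$ is not constant. Let $\Lambda_j$ bound $z+|\phi(z)|+\Psi(z)+w(z)$ on a compact subinterval of $(0,\infty)$ containing $1$ and the range of $f_j$. Denote the standard Gaussian measure on $\mathbb R^n$ by $\gamma$.

Choose an open ball $B^j$ in the slab $\{j<x_1<j+1\}$. Choose a smooth function $\chi$, with values between $1$ and $z_j$, that equals $z_j$ on the concentric ball of half the radius and equals $1$ outside a compact subset of $B^j$. Since $n\ge3$, shrinking the ball and rescaling $\chi$ achieves
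$$\Lambda_j\int_{B^j}(1+|\nabla\chi|+|\nabla^2\chi|)\,d\gamma\le2^{-j}.$$
We may also assume that the Gaussian density on $B^j$ lies between some $\gamma_j>0$ and $2\gamma_j$.

In the inner ball, add to $\chi$ translates of $f_j(\cdot/\delta)-z_j$ with disjoint supports, taking
$$\big\lceil 2^{-j}\delta^{2-n}/(\gamma_ja_j)\big\rceil$$
of them. For small $\delta$ they fit, because there is room for a number of order $\delta^{-n}$. Each copy contributes $\delta^{n-2}$ times the original amount to either side of (4.3). Their total contribution to the integral of the gradient is $O(\delta)$. Thus, for small $\delta$, the resulting positive function $g_j$ satisfies
$$\int_{B^j}\Big(|g_j-1|+|\phi(g_j)|+\Psi(g_j)+w(g_j)\big(|\nabla g_j|+|\nabla^2g_j|\big)\Big)d\gamma\le C2^{-j},$$
with $C$ absolute, whereas
$$\gamma_j\,|\nabla^2(\phi\circ g_j)|(B^j)\ge4^j.$$
Define
$$F=1+\sum_{j\ge1}\big(g_j(W(h_1),\dots,W(h_{n_j}))-1\big).$$
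The terms live on disjoint events. Hence $F$ is positive, belongs to $\mathbb D_{2,1}$, and satisfies (4.1) and $E\Psi(F)<\infty$.

Let $G_k\to\phi(F)$ as in Definition 2.1. Regard the conditional expectations of $G_k$ given $W(h_1),\dots,W(h_{n_j})$ as functions on $\mathbb R^{n_j}$. They converge to $\phi\circ g_j$ in $L^1(B^j)$, and their Hessians have $L^1(\gamma)$ norm at most $E\|D^2G_k\|$. Lower semicontinuity of total variation gives $\liminf_kE\|D^2G_k\|\ge4^j$ for every $j$. This contradiction proves (4.3).

In the second step we test (4.3). Taking $f(x)=c+x_1$ near the origin shows that $\phi''$ is a finite measure near each $c>0$.

Now let $b\ne0$ and $h(x)=\frac{n-2}b\log|x|$. Direct computation gives
$$\int_{\{h=c\}}|\nabla h|\,d\mathcal H^{n-1}=A_ne^{bc},\qquad|\nabla^2h|=\frac{|b|\sqrt n}{n-2}\,|\nabla h|^2,$$
where $A_n>0$ does not depend on $c$. Let $\eta$ be a symmetric mollification of $c\mapsto\min\{\max\{c,z_1\},z_2\}$, and take $f=\eta\circ h$. For $\psi=\eta$ and $\psi=\phi\circ\eta$ we have, as measures on $\mathbb R^n\setminus\{0\}$,
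$$\nabla^2(\psi\circ h)=\psi''(h)\,\nabla h\otimes\nabla h+\psi'(h)\nabla^2h.$$
By the coarea formula, the first term has total variation $A_n\int e^{bc}|\psi''|(dc)$. The second has total variation $O(A_nn^{-1/2})$. Dividing (4.3) by $A_n$ and letting $n\to\infty$, we obtain
$$\int e^{bc}\,|(\phi\circ\eta)''|(dc)\le M\int e^{bc}\,w(\eta(c))\,|\eta''(c)|\,dc.$$
Letting the width of the mollifier tend to zero gives (4.2). The case $b=0$ follows by continuity. □

**Theorem 4.1.** *A locally Lipschitz function $\phi$ on $(0,\infty)$ obeys the second-order rule if and only if $\phi''$ is a Radon measure and, for some constant $C_0$,*
$$|\phi''|\big([z/2,\infty)\big)\le C_0\big(1+|\phi'(z)|\big)\quad\text{for a.e. }z>0. \tag{4.4}$$
*More precisely:*

*(i) Under (4.4), every positive $F\in\mathbb D_{2,1}$ with (4.1) satisfies*
$$[\phi(F)]\le C_\phi\,E[w(F)N(F)]. \tag{4.5}$$
*If in addition $\phi''\in L^1_{\rm loc}$, then $\phi(F)\in\mathbb D_{2,1}$ and (1.1) holds.*

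*(ii) Otherwise, for every continuous $\Psi\ge0$ there is a positive $F\in\mathbb D_{2,1}$ with (4.1) and $E\Psi(F)<\infty$ such that $\phi(F)\notin\mathbb{BH}$.*

*Proof of (i).* First let $\psi\in C^2(\mathbb R)$ have a compactly supported second derivative, and let $F\in\mathbb D_{2,1}$. The maps $T_k(h)=h(1+\|h\|^2/k)^{-1/2}$ on $H$ are smooth and bounded, with derivatives of norm at most one. Thus $\psi'(F)T_k(DF)\in\mathbb D_{1,1}(H)$, and the norm of its derivative is at most
$$|\psi''(F)|\,\|DF\|^2+|\psi'(F)|\,\|D^2F\|.$$
This is integrable by (3.2). Dominated convergence, closedness of $D$ and (F2) show that $\psi(F)\in\mathbb D_{2,1}$ and that (1.1) holds for $\psi$.

Now put $Q(z)=1+|\phi''|([z,\infty))$. Constants may depend on $\phi$ in what follows. The limit $\phi'(\infty)$ exists and is finite, so $w\le CQ$ a.e. By (4.4), $Q(z)\le Q(z/2)\le Cw(z)$ a.e. Since $Q$ is left-continuous, there is $\beta\ge1$ such that $Q(z/2)\le2^{\beta-1}Q(z)$ for all $z$. Therefore
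$$\int(1+z/c)^{-\beta}|\phi''|(dc)\le Q(z)+\sum_{j\ge0}2^{-\beta j}Q(2^{-j-1}z)\le CQ(z). \tag{4.6}$$

Define $\phi_k$ by $\phi_k(1)=\phi(1)$ and $\phi_k'(\infty)=\phi'(\infty)$, with $\phi_k''$ a mollification of $1_{[1/k,k]}\phi''$ at a scale less than $1/(2k)$. On $(0,\infty)$ we have $|\phi_k'|\le CQ$, $\phi_k'\to\phi'$ a.e., and $\phi_k\to\phi$ pointwise. The mollification moves each point by at most a factor of two, so (4.6) holds for $\phi_k''$ uniformly in $k$.

By (F1), $Q(F)N(F)\le Cw(F)N(F)$ a.s. Hence $D\phi_k(F)\to\phi'(F)DF$ in $L^1$. By (F3), $\phi_k(F)-E\phi_k(F)$ converges in $L^1$. Since $\phi_k(F)\to\phi(F)$ a.s., the means converge too, and $\phi_k(F)\to\phi(F)$ in $\mathbb D_{1,1}$. By (3.3) and (4.6),
$$E\big[|\phi_k''(F)|\,\|DF\|^2\big]=\int|\phi_k''|\,\Phi_F\le C\,E[Q(F)N(F)].$$
Together with (1.1) for $\phi_k$, this proves (4.5).

If $\phi''\in L^1_{\rm loc}$, choose the scales so that $\|\phi_k''-1_{[1/k,k]}\phi''\|_{L^1}\to0$. The density $\Phi_F$ is bounded, and $\int|\phi''|\Phi_F<\infty$ by (3.3) and (4.6). It follows that $\int|\phi_k''-\phi''|\Phi_F\to0$. The convergence therefore takes place in $\mathbb D_{2,1}$, and (1.1) passes to the limit.

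*Proof of (ii).* By Proposition 4.1, it suffices to deduce (4.4) from (4.2).

Let $z_1<c<z_2$ be continuity points of $\phi'$, and choose $b$ so that the two terms on the right of (4.2) are equal. If $b\le0$, then
$$w(c)e^{bc}\le w(z_1)e^{bz_1}+\int_{(z_1,c)}e^{bt}|\phi''|(dt)\le(1+2M)\,w(z_1)e^{bz_1}.$$
If $b>0$, we obtain the same bound starting from $z_2$. Thus, on the continuity points, $\log w$ exceeds its chords by at most $\mu=\log(1+2M)$. Let $\kappa\ge0$ be the greatest convex minorant of $\log w$ on these points. Passing to one-sided limits, we have everywhere
$$\kappa\le\log w\le\kappa+\mu.$$

Put $N_0=1+\mu+2Me^{\mu+1}$. We claim that if $\kappa$ differs from its chord $l$ on $[z_1,z_2]$ by less than $1$, then
$$|\kappa(z_2)-\kappa(z_1)|\le N_0-1. \tag{4.7}$$
By approximation we may assume that the endpoints are continuity points. On the interval we have $e^{-1}\le we^{-l}\le e^\mu$. Since $|dw|\le|\phi''|$, inequality (4.2) with the exponential weight $e^{-l}$ gives
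$$|\log w(z_2)-\log w(z_1)|\le e\int_{(z_1,z_2)}e^{-l}\,d|\phi''|\le2Me^{\mu+1}.$$
This proves the claim.

Suppose that $\kappa$ is unbounded at one end of $(0,\infty)$. It is then strictly monotone near that end. In that region choose points $c_k$ tending monotonically to the end, with $\kappa(c_{k+1})=\kappa(c_k)+N_0$. Let $s_k>0$ be the absolute value of the right derivative of $\kappa$ at $c_k$, and let $d_k=|c_{k+1}-c_k|$. By convexity,
$$N_0/s_{k+1}\le d_k\le N_0/s_k.$$
Between $c_k$ and $c_{k+1}$, the distance from $\kappa$ to its chord is at most $(s_{k+1}-s_k)d_k$. By (4.7) this distance is at least $1$. Hence $s_{k+1}\ge(1+1/N_0)s_k$, and
$$\sum_{j>k}d_j\le N_0(N_0+1)/s_{k+1}\le(N_0+1)d_k. \tag{4.8}$$

In particular, the end cannot be $\infty$. So $\kappa$ is bounded at infinity, and therefore nonincreasing. If it is unbounded at zero, (4.8) says that $c_{k+1}\le\frac{N_0+1}{N_0+2}c_k$. Each interval $[z/4,z]$ then contains boundedly many of the $c_k$.

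In every case $\kappa(z/4)-\kappa(z)$ is bounded. Consequently $w(z')\le Cw(z)$ whenever $z'\ge z/4$. Now (4.4) follows from (4.2) with $b=0$, $z_1\in(z/4,z/2)$ and $z_2\to\infty$. □

*Remark 4.1.* Apply the first paragraph of the proof of (i), together with (3.2), to mollifications of $x\mapsto\max\{x,K\}$. This gives $[\max\{F,K\}]\le C\,E[N(F)]$ for every real-valued $F\in\mathbb D_{2,1}$ and every $K$, with an absolute constant.

## 5 The optimal wealth and portfolio of an insured investor

Let $W'$ be an independent copy of $W$, and put $W^\delta=(\cos\delta)W+(\sin\delta)W'$ for $\delta>0$. We regard $W^\delta$ as a noisy observation of $W$. Write $\hat\pi^\delta$ for the strategy (2.1) evaluated along $W^\delta$.

**Theorem 5.1.** *Suppose that $I$ is locally Lipschitz.*

*(i) Assume that $I$ satisfies (4.4). Consider any market and any $\lambda>0$ for which $F=\lambda\zeta$ belongs to $\mathbb D_{2,1}$ and satisfies (4.1) with $\phi=I$. Then $\hat X\in\mathbb{BH}$ and*
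$$E\int_0^T\big\|\sigma^*(\hat\pi^\delta(t)-\hat\pi(t))\big\|\,dt\le C_I\sqrt T\,\delta\;E\big[(1+|I'(F)|)N(F)\big]. \tag{5.1}$$

*(ii) If $I$ does not satisfy (4.4), there are a market and an initial capital for which the maximal expected utility is finite and $F=\lambda\zeta$ meets the assumptions in (i), but the optimal terminal wealth is not in $\mathbb{BH}$.*

*Proof.* (i) The process $\frac d{d\delta}W^\delta$ is a Brownian motion independent of $W^\delta$. Differentiating in $\delta$ therefore gives, for $G\in\mathcal S$,
$$E\|(DG)(W^\delta)-(DG)(W)\|\le\delta\,E\|D^2G\|.$$
This extends to $\mathbb D_{2,1}$, and then to $\mathbb{BH}$ with $\delta[G]$ on the right. The conditional expectations defining $\hat\pi(t)$ and $\hat\pi^\delta(t)$ may both be taken in the filtration of $(W,W')$. Jensen's inequality, the Cauchy-Schwarz inequality in $t$ and (4.5) now yield (5.1).

(ii) Take $F$ from Theorem 4.1(ii), with $\phi=I$ and $\Psi(z)=(1+|U(I(z))|)/z$. Put $Z=F\,E[1/F]$ and $\lambda=e^{rT}/E[1/F]$. Then $dP_0=Z^{-1}dP$ defines a market in which $\lambda\zeta=F$. The variable $I(F)$ is $P$-integrable and $U(I(F))$ is $P_0$-integrable. By Section 2, $I(F)$ is optimal for the initial capital $e^{-rT}EI(F)$. □

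The doubling property of $Q$ shows that (4.4) implies the growth condition of Lakner & Nygren: for some $\alpha>0$ and a.e. $z$,
$$|I(z)|+|I'(z)|\le C(1+z^{-\alpha}). \tag{5.2}$$
When $I$ is convex, (4.4) reduces to
$$|I'(z/2)|\le C(1+|I'(z)|)\quad\text{a.e.} \tag{5.3}$$
The following three examples illustrate these conditions.

**Example 5.1.** For logarithmic and power utilities, $I(z)=\max\{K,z^{-a}\}$ with $a>0$. Condition (5.3) holds, so Theorem 5.1(i) applies. In the market with constant $\theta\ne0$, the wealth $\hat X$ is a function of one Gaussian variable, and the derivative of this function has a jump. Thus $\hat X\notin\mathbb D_{2,1}$, and the conclusion $\hat X\in\mathbb{BH}$ cannot be strengthened to membership in $\mathbb D_{2,1}$.

**Example 5.2.** Let $K>1$ and $U'(x)=1/\log x$, so that $I(z)=\max\{K,e^{1/z}\}$. Here (5.2) fails, and there is a counterexample in closed form. Put
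$$G(x)=6Ke^{x^2/2}(1+x^2)^{-3/2},\qquad f=1/\log G,\qquad F=f(W(h_1)).$$
Then $F$ is positive, $F\in\mathbb D_{2,1}$ and $I(f)=G$. After multiplication by $e^{-x^2/2}$, the functions $I(f)$, $I'(f)f'$ and $I'(f)f''$ are all $O(x^{-2})$ at infinity. Hence (4.1) holds. However, $G''(x)e^{-x^2/2}\sim6K/|x|$, so $I(F)\notin\mathbb{BH}$.

**Example 5.3.** Take a small $z_1>0$ and put $z_{j+1}=z_j^{3/2}$. Let $I=K$ on $[z_1,\infty)$. On $(0,z_1)$ let $-I'$ be continuous and nonincreasing, and equal to $z_j^{-3}$ on $[2z_{j+1},z_j)$ for each $j$.

Then $I$ is convex and strictly decreasing on $(0,z_1)$, with $I(0+)=\infty$, so it comes from a utility function. It has a single corner, and it satisfies (5.2) because $|I'(z)|\le8z^{-3}$. But $|I'(z_j)|/|I'(2z_j)|=1/z_j$ for $j\ge2$, so (5.3) fails. By Theorem 5.1(ii), polynomial growth and convexity together do not suffice for the second-order rule.

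## 6 Concluding remarks

For locally Lipschitz functions of a positive Wiener functional, condition (4.4) marks exactly how far the chain rule of Lakner and Nygren extends to second order. The optimal consumption rate under a floor has the same form as $\hat X$, so Theorem 4.1 also applies to it at each fixed time.

The characterization concerns a rule valid for all admissible $F$. In an individual market the optimal wealth may have bounded Hessian without (4.4). We have not sought the best constant in (1.2), and we have not treated functions of several Wiener functionals.

## 7 Appendix

Notation in this section is independent of the market model. All constants, including those in $O(\cdot)$, are absolute. The first lemma uses an integral representation of the kind developed by Smith (1970).

**Lemma 7.1.** *Let $S$ be a closed circular sector with vertex $0$ and opening between $\pi/8$ and $\pi/2$. Let $u$ be smooth on $\mathbb R^2$, and put $\mathcal I=\int_S|\nabla_0^2u(x)|\,|x|^{-1}dx$. There is $a\in\mathbb R$ such that*
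$$\big|u(z)-u(0)-\nabla u(0)\cdot z-a|z|^2\big|\le C\,\mathcal I\,|z|,\qquad z\in S.$$

*Proof.* By scaling we may assume that $S$ has radius one. Let $\omega$ be a translate of a fixed smooth probability density, supported in a disc of radius $1/20$ in the interior of $S$. Average Taylor's formula over the base point with weight $\omega$. For $z$ in the interior of $S$, a change of variables gives
$$u(z)=q(z)+\frac12\int_S\nabla^3u(x)[z-x]^3\,k(z,x)\,dx,\qquad k(z,x)=\int_1^\infty\omega(z+t(x-z))\,t\,dt,$$
where $q$ is a quadratic polynomial with Hessian $\int\omega\nabla^2u$.

We have $|k|\le C|z-x|^{-2}$ and $|\nabla_xk|\le C|z-x|^{-3}$. The kernel $(z-x)^{\otimes3}k(z,x)$ is therefore Lipschitz in $x$, with an absolute constant. Its support is a compact subset of the interior of $S$.

Every third derivative of $u$ is a combination of first derivatives of $u_{12}$ and $u_{11}-u_{22}$. Indeed, $u_{112}=\partial_1u_{12}$ and $u_{111}=\partial_1(u_{11}-u_{22})+\partial_2u_{12}$, and the other two cases are symmetric. One integration by parts thus bounds $|u-q|$ by $C\int_S|\nabla_0^2u|$. The trace-free part of $\nabla^2q$ obeys the same bound and may be removed.

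Apply this to the sectors $S_j=2^{-j}S$, $j\ge0$. We obtain polynomials $P_j=c_j+b_j\cdot z+a_j|z|^2$ with
$$\sup_{S_j}|u-P_j|\le C2^{-j}\mu_j,\qquad\mu_j=2^j\int_{S_j}|\nabla_0^2u|,\qquad\sum_j\mu_j\le2\mathcal I.$$
Equivalence of norms on quadratic polynomials gives
$$|b_j-b_{j+1}|+2^{-j}|a_j-a_{j+1}|\le C(\mu_j+\mu_{j+1}).$$
Since $u$ is smooth, $b_j\to\nabla u(0)$. Hence
$$|c_j-u(0)|\le C2^{-j}\mathcal I,\qquad|b_j-\nabla u(0)|\le C\mathcal I,\qquad|a_j-a_0|\le C2^j\mathcal I.$$
These bounds prove the assertion on each $S_j\setminus S_{j+1}$, with $a=a_0$. □

**Proof of Proposition 3.1.** We proceed in four steps, taking $\varepsilon_0$ small as needed. The first step reduces the problem to a set of exceptional points of $\Gamma$. The remaining steps show that these points carry only a small fraction of the measure $|\nabla g|\,d\mathcal H^1$.

*Step 1: reduction to exceptional points.* Put $u=g-1>-1$. For $p\in\Gamma\cap B_1$ let $\xi=|\nabla u(p)|$. Let $e_\theta$ be the unit vector $\nabla u(p)/\xi$ rotated counterclockwise by $\theta$. For $s=\pm$ and $|\theta|\le\pi/4$, define
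$$y_s(\rho,\theta)=\frac{s\,u(p+s\rho e_\theta)}{\xi\rho},\qquad y_s(0,\theta)=\cos\theta.$$
These functions are smooth, and
$$\partial_\theta y_s=\frac{\nabla u\cdot e_{\theta+\pi/2}}\xi,\qquad|\partial_\rho\partial_\theta y_s|\le\frac{|\nabla_0^2u|}\xi, \tag{7.1}$$
where the derivatives of $u$ are evaluated at $p+s\rho e_\theta$.

Let $\ell_s(\theta)$ be the first $\rho>0$ at which $y_s=0$, or $g(p+s\rho e_\theta)=A$, or $\rho=1$. This function is positive and lower semicontinuous in $(p,\theta)$, which also ensures the measurability needed below. Put
$$\Omega(p)=\{p+s\rho e_\theta:\ s=\pm,\ |\theta|\le\pi/4,\ 0<\rho<\ell_s(\theta)\},$$
$$J(p)=\int_{\Omega(p)}\frac{m(z)}{|z-p|}\,dz=\sum_s\int_{-\pi/4}^{\pi/4}\int_0^{\ell_s(\theta)}m\,d\rho\,d\theta.$$
The set $\Omega(p)$ lies in $B_2\cap\{g<A\}$ and does not meet $\Gamma$.

Say that $p\in\Gamma$ *sees* a point $z\ne p$ if the open segment between them misses $\Gamma$ and makes an angle of at most $\pi/4$ with the normal line at $p$. On the points that see $z$, radial projection from $z$ onto the unit circle is injective. Its derivative along $\Gamma$ is at least $1/(\sqrt2|p-z|)$ in absolute value. By the area formula, every Borel set $V$ of such points satisfies
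$$\int_V\frac{d\mathcal H^1(p)}{|p-z|}\le\sqrt2\,\omega_z(V), \tag{7.2}$$
where $\omega_z(V)\le2\pi$ is the measure of the set of directions from $z$ to $V$. Fubini's theorem now gives
$$\int_{\Gamma\cap B_1}J\,d\mathcal H^1\le C\int_{B_2\cap\{g<A\}}m\,dz.$$

Call $p$ *exceptional* if $J(p)\le\varepsilon\xi$ and $|v(p)|\le\xi/\varepsilon$, and let $\Gamma_*$ be the set of exceptional points. At all other points $\xi\le J(p)/\varepsilon+\varepsilon|v(p)|$. It therefore remains to prove
$$\int_{\Gamma_*}|\nabla u|\,d\mathcal H^1\le C\varepsilon\int_{\Gamma\cap B_2}|\nabla u|\,d\mathcal H^1. \tag{7.3}$$

*Step 2: the two sides of an exceptional point.* Fix $p\in\Gamma_*$. For a closed interval $\Theta\subset[-\pi/4,\pi/4]$ of length at least $\pi/8$, put $R_s(\Theta)=\min_\Theta\ell_s$. Lemma 7.1 provides a number $k_s(\Theta)$ such that
$$|y_s(\rho,\theta)-\cos\theta+k_s(\Theta)\rho|\le C\varepsilon,\qquad\theta\in\Theta,\quad0\le\rho\le R_s(\Theta). \tag{7.4}$$
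Average the inequality
$$|\sin\theta|\le|\partial_\theta y_s(\rho,\theta)|+\int_0^\rho|\partial_\rho\partial_\theta y_s|$$
over $0<\rho<R_s(\Theta)$, and integrate over $\Theta$. By (7.1) we get $\int_\Theta|\sin\theta|\,d\theta\le\varepsilon/R_s(\Theta)+\varepsilon$. In particular, $R_s(\Theta)<1$.

We omit $\Theta$ when it is the whole interval. Call side $s$ *closed* if $y_s(R_s,\cdot)$ has a zero. In that case its minimum is zero, and (7.4) gives
$$k_sR_s=1/\sqrt2+O(\varepsilon). \tag{7.5}$$
The minus side is always closed, since $g\le1$ there. We have $y_-(R_-,0)=1-1/\sqrt2+O(\varepsilon)$ and $u>-1$, so
$$\xi R_-\le4.$$

Suppose that the plus side is not closed. Then $g=A$ somewhere on the arc $\rho=R_+$. We claim that $\xi R_+>A^{2/3}$.

Otherwise, by (7.4), the oscillation of $u$ on this arc is at most $A^{2/3}$, so $u\ge A/2$ on all of it. Put $\Lambda=A/(4R_+)\ge\xi A^{1/3}/4$. Along each radius,
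$$\int_0^{R_+}|\nabla g|\,1_{\{|\nabla g|\ge\Lambda\}}\,d\rho\ge A/4.$$
Except for a set of angles of measure at most $\varepsilon$, we also have $\int_0^{R_+}|\nabla v|\,d\rho\le\xi$. Along these radii $|v|\le2\xi/\varepsilon$, and hence $\Lambda\ge\varepsilon^2A^{1/3}|v|$. The last term of $m$ then gives $J(p)\ge\Lambda A/4>\xi$, a contradiction.

The claim implies $R_+>R_-$. Moreover, (7.4) at $(R_+,0)$ and $u\le A$ give
$$k_+\ge-\frac A{\xi R_+^2}\ge-\xi A^{-1/3}\ge-\frac{4\varepsilon}{R_-}.$$

Let $R=R(p)=\min\{R_+,R_-\}$, and let $s$ be the side attaining the minimum, with $s=-$ in a tie. Whether or not the plus side is closed, we have shown that side $s$ is closed and that
$$\xi R\le4,\qquad k_++k_-\ge\frac1{2R}. \tag{7.6}$$
Define
$$P_\pm(z)=\nabla u(p)\cdot(z-p)\mp\xi k_\pm|z-p|^2,\qquad\Sigma_\pm(p)=\{p\pm\rho e_\theta:\ 0\le\rho\le R,\ |\theta|\le\pi/4\}.$$
Then
$$|u-P_\pm|\le C\varepsilon\xi R\ \text{ on }\Sigma_\pm(p),\qquad P_--P_+=\xi(k_++k_-)|z-p|^2. \tag{7.7}$$

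*Step 3: the part of $\Gamma$ that faces an exceptional point.* We work on the side $s$ just chosen and drop the subscript. For each $\Theta$ as above, $R(\Theta)\ge R$. Comparing the two instances of (7.4) at $\rho=R$ gives $|k(\Theta)-k|\le C\varepsilon/R$. Since $y\ge0$ for $\theta\in\Theta$ and $\rho\le R(\Theta)$, (7.4) and (7.5) imply $R(\Theta)\le2R$. Hence
$$|y(\rho,\theta)-\cos\theta+k\rho|\le C\varepsilon,\qquad\theta\in\Theta,\quad0\le\rho\le R(\Theta). \tag{7.8}$$
By (7.6), $|u|\le16<A-1$ on this closed sector. As $R(\Theta)<1$, every $\theta\in\Theta$ with $\ell(\theta)=R(\Theta)$ gives a point of $\Gamma$. By (7.8), such a point is within $C\varepsilon R$ of the point with the same angle on the circle $\rho=k^{-1}\cos\theta$. This circle passes through $p$.

Taking $\Theta=[-\pi/4,0]$, we obtain a point $q_0(p)\in\Gamma$ of this kind. Its angle is $-\pi/4+O(\varepsilon)$, by (7.8) and the inequality $y(R(\Theta),-\pi/4)\ge0$.

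Next, for $\theta\in[\pi/8,\pi/4]$, put
$$\tau(\theta)=\min_{[0,\theta]}\ell,\qquad q(\theta)=p+s\tau(\theta)e_\theta.$$
Let $\mathcal E$ be the set of such $\theta$ for which $\ell(\theta)=\tau(\theta)$. It is closed, by lower semicontinuity of $\ell$. The set $\Gamma(p)=q(\mathcal E)$ lies in $\Gamma\cap B_2$, and $p$ sees each of its points.

Consider a component of $[\pi/8,\pi/4]\setminus\mathcal E$, with endpoints $\theta_1<\theta_2$. The function $\tau$ is constant on $[\theta_1,\theta_2)$, and $y(\tau(\theta_1),\theta_2)\ge0$. Therefore
$$\int_{\theta_1}^{\theta_2}(\partial_\theta y)(\tau(\theta),\theta)\,d\theta\ge-y(\tau(\theta_1),\theta_1).$$
The right-hand side vanishes if $\theta_1\in\mathcal E$. The only other possibility is $\theta_1=\pi/8$. In that case it is at least $-C\varepsilon$ by (7.8), because $y(\tau(\pi/8),\cdot)$ has a zero in $[0,\pi/8]$.

On the other hand, (7.1) and $J(p)\le\varepsilon\xi$ give
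$$\int_{\pi/8}^{\pi/4}(\partial_\theta y)(\tau(\theta),\theta)\,d\theta\le\cos\frac\pi4-\cos\frac\pi8+\varepsilon<-0.21+\varepsilon.$$
The integral over $\mathcal E$ is thus at most $-1/5$. By (7.1) and the area formula,
$$\frac{|\nabla u(p)|}5\le\int_{\mathcal E}|\nabla u(q(\theta))|\,d\theta\le\int_{\Gamma(p)}\frac{|\nabla u(q)|}{|q-p|}\,d\mathcal H^1(q). \tag{7.9}$$

We record two facts about a point $q\in\Gamma(p)$. In both, angles at $q$ are measured counterclockwise from the direction of $p$. Note that $R\le|q-p|\le2R$.

(a) No point of $\Gamma$ has angle in $(0,3\pi/8)$ and distance from $q$ in $(0,R/3)$. Indeed, the open triangle with vertices $p$, $q$ and $p+s|q-p|e_0$ lies in $\Omega(p)$. Its angle at $q$ is at least $3\pi/8$, and its altitude from $q$ is at least $R\sin(\pi/8)>R/3$.

(b) The point $q_0(p)\in\Gamma$ has angle $\pi/4+O(\varepsilon)$ and distance from $q$ in $(0,4R]$. This follows from the inscribed angle theorem for the circle $\rho=k^{-1}\cos\theta$.

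*Step 4: few exceptional points face a given point.* Fix $q\in\Gamma$, and let $V_q=\{p\in\Gamma_*:\ q\in\Gamma(p)\}$. We shall prove that
$$\omega_q(V_q)\le C\varepsilon. \tag{7.10}$$

Suppose that the directions from $q$ to two points $p,p'\in V_q$ differ by at most $\pi/16$. By (b), the angle of $q_0(p)$ at $q$, measured from the direction of $p'$, lies in $(0,3\pi/8)$. Fact (a) for $p'$ then gives $R(p')\le12R(p)$.

We can therefore split $V_q$ by direction into 32 parts, on each of which $R(\cdot)$ varies by at most a factor of 12. Since $|p-q|\le2R(p)$, we can subdivide these parts into an absolutely bounded number of classes with the following property. For $p,p'$ in one class, and $R_0=\min\{R(p),R(p')\}$,
$$|p-p'|\le R_0/100,\qquad|e_0(p)-e_0(p')|\le1/100.$$

Take two points in one class, labelled so that $\xi'\le\xi$, where primes refer to $p'$. For either sign, the disc of radius $R_0/10$ about $p\pm\frac12R_0e_0(p)$ lies in $\Sigma_\pm(p)\cap\Sigma_\pm(p')$. By (7.7), the quadratic polynomial $P_\pm-P'_\pm$ is bounded on this disc by $C\varepsilon\xi R_0$. Consequently
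$$|\nabla(P_\pm-P'_\pm)(p')|\le C\varepsilon\xi.$$
But $\nabla(P'_--P'_+)(p')=0$. Subtracting, and using (7.6) and (7.7), we get
$$\frac{\xi\,|p-p'|}{R(p)}\le|\nabla(P_--P_+)(p')|\le C\varepsilon\xi.$$
Thus $|p-p'|\le C\varepsilon R_0$, while both points are at distance at least $R_0$ from $q$. Each class therefore subtends an angle of at most $C\varepsilon$ at $q$. This proves (7.10).

Finally, integrate (7.9) over $\Gamma_*$. Fubini's theorem, (7.2) and (7.10) give
$$\int_{\Gamma_*}|\nabla u|\,d\mathcal H^1\le5\int_{\Gamma\cap B_2}|\nabla u(q)|\int_{V_q}\frac{d\mathcal H^1(p)}{|p-q|}\,d\mathcal H^1(q)\le C\varepsilon\int_{\Gamma\cap B_2}|\nabla u|\,d\mathcal H^1.$$
This is (7.3), and the proof is complete. □
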